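# The Cost of Cosines in High-Dimensional Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional density can be estimated by regressing each of $J$ cosines of a scalar outcome on the covariates, with any machine learner, and summing the fitted terms. We ask what is lost by fitting these regressions separately. Suppose the density is smooth in the outcome, is bounded above and below, and at each outcome value has coefficients on a bounded orthonormal dictionary in a given solid, sign-symmetric set. We determine, up to a logarithmic factor, the smallest worst-case integrated squared error that any choice of learners and cutoff can deliver. For quadratically convex sets, at most that factor is lost. For sparse sets with at least as many features as observations, we obtain the exact order: the best attainable rate is the minimax rate for half the true smoothness. Rotating the regression targets before fitting removes the loss and requires only $2J$ scalar regressions.

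**Keywords:** Conditional Density; Orthogonal Series; Minimax Rate; Sparsity; Machine Learning

**JEL Classification Codes:** C13; C14; C55

## 1 Introduction

Conditional densities enter many econometric procedures as a first step, often with a large number of covariates. A convenient way to estimate them starts from the expansion

$$f(y|x)=\sum_{j\ge0}h_j(x)\phi_j(y),\qquad h_j(x)=E[\phi_j(Y)|X=x],$$

where $\{\phi_j\}$ is an orthonormal basis. Each $h_j$ is a regression function, so it can be handed to a machine learner.

Izbicki and Lee (2017) analyze this estimator with a deterministic cutoff, and Zhang (2023) chooses the cutoff by cross-validation. If each $h_j$ is learned with mean squared error $n^{-\delta}$ and the tail of the series beyond $J$ is $O(J^{-\gamma})$, Zhang's Theorem 3.2 gives the rate $n^{-\delta\gamma/(\gamma+1)}$, apart from a logarithmic selection term. That paper uses cosines in its applications and leaves the comparison with minimax rates largely open. Dalmasso et al. (2020) fit all coefficients with one network, Reisach et al. (2025) recast the problem as a single regression, and Chin et al. (2026) compare methods of several kinds. We know of no lower bound that applies to separately fitted coefficients with arbitrary learners. It has therefore been unclear whether the rate above reflects the problem, the learners, or the proof.

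We show that it can reflect the basis, even when the basis approximates the density well. Call $x\mapsto f(y|x)$ the *slice* at $y$. Suppose every slice has coefficients in an $\ell_q$ ball, $0\le q\le1$, on a bounded orthonormal dictionary of size $p\ge n$. Put $\tau=\log p/n$ and $\delta=1-q/2$. For small $\tau$, the minimax integrated squared error and the best error attainable with separately fitted cosines are of exact orders

$$\tau^{\delta\gamma/(\gamma+\delta)}\qquad\text{and}\qquad\tau^{\delta\gamma/(\gamma+2\delta)}.$$

The second is the first with $\gamma$ replaced by $\gamma/2$. Its lower bound holds for every learner and every data-driven cutoff. When $q=1$, the exponent equals Zhang's, which is therefore sharp for the estimator and suboptimal for the problem. These rates come from a general formula that also identifies classes for which cosines are harmless.

The mechanism is simple. Suppose a covariate changes the density by an amount $a$ on a window of outcomes of width $1/J$. A regression target localized in that window shifts by $a$ against noise of variance $J$, so the change is detectable when $a^2\gtrsim J/n$. A cosine of frequency comparable to $J$ shifts by only $a/J$ against noise of variance one, which requires $a^2\gtrsim J^2/n$. These frequencies carry much of the signal, and separate fits cannot pool their evidence.

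Several ingredients are borrowed. Regressing a localized function of the outcome goes back at least to Fan et al. (1996), and general entropy theories of the unrestricted minimax rate are given by Yang and Barron (1999) and Bilodeau et al. (2023). We use the thresholding risk of Donoho and Johnstone (1994) and the quadratic hull of Donoho et al. (1990). Donoho (1993) shows that the basis matters for coordinatewise shrinkage, whereas our learners are unrestricted. The passage from $J$ to $J^2$ also appears in estimation under privacy or communication constraints (Duchi et al. (2018); Acharya et al. (2020)), and our lower bound uses a similar $\chi^2$ contraction. Our contribution is to show that the cosine target itself imposes such a constraint, and to compute its cost.

Section 2 gives motivating examples. Section 3 defines the estimators and states the general results. Section 4 applies them to high-dimensional classes, and Section 5 concludes. Proofs are in the appendix.

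## 2 Applications

The loss arises when different covariates matter at different outcome values. We describe two settings where this is natural.

**Example 2.1 (Continuous Difference-in-Differences).** The orthogonal score in Zhang (2023) involves the conditional density of the dose, whose truncated series is $E[\sum_{j<J}\phi_j(D)\phi_j(d)|X]$ for treated doses $d$. One may learn each term and then sum, as that paper does. One may also sum and then learn, as Zhang (2024) does with a kernel. The characteristics that predict very low doses need not be those that predict very high ones. Our results show that the order of these operations can then change the rate for the density, with error averaged over doses. ■

**Example 2.2 (Distribution Regression).** High-dimensional distribution regression assumes approximate sparsity at each threshold of the outcome and lets the selected covariates vary with the threshold (Belloni et al. (2017)). In a wage equation, for instance, one set of variables may matter near the minimum wage and another at the top. Section 4 studies the analogous assumption for densities. ■

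## 3 Conditional Density Estimation

### 3.1 Series Representation

We observe $n\ge2$ i.i.d. copies of $(X,Y)$, with $Y\in[0,1]$. We write $\|\cdot\|$ for the norm of $L^2(P_X)$ and $\|\cdot\|_H$ for that of $L^2(dy\otimes P_X)$. On $L^2[0,1]$ we use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$, and $|\cdot|_2$ is the Euclidean norm. Let $\phi_0=1$ and $\phi_j(y)=\sqrt2\cos(\pi jy)$, and define

$$f_J(y|x)=\sum_{j<J}h_j(x)\phi_j(y),\qquad m_J(y,y')=\sum_{j<J}\phi_j(y)\phi_j(y').$$

Then $f_J(y|X)=E[m_J(Y,y)|X]$.

**Assumption 3.1.** *For some $M\ge1$ and $R,\gamma>0$: (i) $f\le M$; (ii) $\sum_{j\ge J}\|h_j\|^2\le RJ^{-\gamma}$ for all $J\ge1$.*

Part (ii) is the smoothness condition of Zhang (2023). It is expressed in the cosine basis, so any loss we find cannot be blamed on poor approximation.

**Definition 3.1.** *A separately fitted cosine estimator has the form*

$$\hat f(y|x)=\sum_j w_j\hat h_j(x)\phi_j(y),$$

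*where $\hat h_j$ is any measurable function of $\{(X_i,\phi_j(Y_i))\}_{i\le n}$ and of external randomness. The weights $w_j\ge0$ may depend on the whole sample.*

Each learner may know the model and tune itself. The definition covers Zhang's cross-validated average with one learner run per coefficient: average the fits over folds and take $w_j$ to indicate the selected terms. It does not cover learners that share information across frequencies, or post-processing that mixes the coefficients.

### 3.2 Rotated Estimator

Our alternative keeps the series and changes the regression targets.

---

**Algorithm 1** Rotated Series Estimator

**Input:** the data, a cutoff $J$, and a regression learner.

1. Draw $U$ uniformly on $[0,1]$ and set $y_k=|(k-U)/J-1|$ for $k=1,\dots,2J$.
2. For each $k$, regress $m_J(Y_i,y_k)$ on $X_i$ to obtain $\hat g_k$.
3. Set $\tilde h_j=(2J)^{-1}\sum_k\phi_j(y_k)\hat g_k$ for $j<J$.

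**Output:** $\tilde f(y|x)=\sum_{j<J}\tilde h_j(x)\phi_j(y)$.

---

**Lemma 3.1.** *For $i,j<J$, we have $(2J)^{-1}\sum_k\phi_i(y_k)\phi_j(y_k)=\mathbf 1\{i=j\}$. For any $G_1,\dots,G_{2J}\in L^2(P_X)$,*

$$\sum_{j<J}\Big\|\frac1{2J}\sum_k\phi_j(y_k)G_k-h_j\Big\|^2\le\frac1{2J}\sum_k\|G_k-f_J(y_k|\cdot)\|^2.\tag{1}$$

*Under Assumption 3.1,*

$$E_U\,\frac1{2J}\sum_k\|f_J(y_k|\cdot)-f(y_k|\cdot)\|^2\le RJ^{-\gamma}.\tag{2}$$

By the first identity, Algorithm 1 coincides with the usual series estimator if the learner is a fixed linear smoother. The rotation matters only for nonlinear learners.

### 3.3 Theoretical Results

We start with upper bounds that hold for any covariate distribution and any bounded class of slices.

**Theorem 3.1.** *Let Assumption 3.1 hold. Let $\mathcal G$ be a finite set of functions bounded by $M$, and suppose every slice is within $\eta$ of $\mathcal G$ in $L^2(P_X)$. For each $J\ge1$, with $C$ depending only on $M$ and $R$:*

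*(i) Algorithm 1 with least squares over $\mathcal G$ satisfies*

$$E\|\tilde f-f\|_H^2\le C\{J^{-\gamma}+\eta^2+J\log(e|\mathcal G|)/n\};$$

*(ii) some separately fitted cosine estimator satisfies*

$$E\|\hat f-f\|_H^2\le C\{J^{-\gamma}+\eta^2+J^2\log(e|\mathcal G|)/n\}.$$

Suppose the slices lie in a class with metric entropy $O(\eta^{-2(1-\delta)/\delta})$, which corresponds to the regression rate $n^{-\delta}$. Part (i) then gives $n^{-\delta\gamma/(\gamma+\delta)}$, which is polynomially faster than $n^{-\delta\gamma/(\gamma+1)}$ for every $\delta<1$. Our main question is when the factor $J^2$ in part (ii) is real. We answer it in the following model.

**Assumption 3.2.** *(i) $P_X$ is fixed, and $\psi=(\psi_1,\dots,\psi_p)'$ is a known orthonormal system in $L^2(P_X)$ with $|\psi_l|\le B$. (ii) The set $\Theta\subset\mathbf R^p$ contains a nonzero vector and is solid and sign-symmetric: if $\theta\in\Theta$ and $|\theta_l'|\le|\theta_l|$ for all $l$, then $\theta'\in\Theta$. (iii) $|\sum_l\theta_l\psi_l(x)|\le1/2$ for all $\theta\in\Theta$ and all $x$.*

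Let $\mathcal F(\Theta)$ consist of the conditional densities

$$f(y|x)=1+\sum_l\beta_l(y)\psi_l(x),\qquad \beta(y)\in\Theta\text{ for all }y,$$

that satisfy Assumption 3.1(ii). They take values in $[1/2,3/2]$. Define $\mathcal R_n^{\rm all}$ as the infimum, over all estimators, of $\sup_{f\in\mathcal F(\Theta)}E\|\hat f-f\|_H^2$. Define $\mathcal R_n^{\cos}$ as the same infimum over separately fitted cosine estimators.

Both risks are governed by

$$r_k(\tau)=\sup_{\theta^1,\dots,\theta^k\in\Theta}\ \sum_{l=1}^p\min\Big\{\frac1k\sum_{i=1}^k(\theta^i_l)^2,\ \tau\Big\}.$$

Here $r_1(\tau)$ is the worst-case ideal thresholding risk over $\Theta$ at noise variance $\tau$. For larger $k$, the set $\Theta$ is replaced by the root-mean-square averages of $k$ of its members. As $k$ grows these fill out the quadratic hull of $\Theta$, which governs the risk of linear estimators (Donoho et al. (1990)). Put

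$$\rho^{\rm all}(\tau)=\inf_{J\ge1}\{J^{-\gamma}+r_1(J\tau)\},\qquad\rho^{\cos}(\tau)=\inf_{J\ge1}\{J^{-\gamma}+r_J(J\tau)\}.$$

**Theorem 3.2.** *Let Assumption 3.2 hold and put $\tau_n=\log(2pn)/n$. There are $c,C>0$, depending only on $\gamma,R,B$, such that*

$$c\,\rho^{\rm all}(1/n)\le\mathcal R_n^{\rm all}\le C\,\rho^{\rm all}(\tau_n),$$

$$c\,\rho^{\cos}(1/n)\le\mathcal R_n^{\cos}\le C\,\rho^{\cos}(\tau_n).$$

*The upper bounds are attained by soft thresholding with a suitable cutoff. It is used within Algorithm 1 for the first bound and on each cosine for the second.*

The two formulas differ only in that $r_1$ becomes $r_J$. In effect, each cosine coefficient mixes $J$ slices, and the learner must cope with the mixture. The next lemma shows that the bounds in each line agree up to a factor $\log(2pn)$. It also describes the range of possible losses.

**Lemma 3.2.** *Under Assumption 3.2:*

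*(i) $r_1(\tau)\le r_k(\tau)\le r_1(k\tau)$;*

*(ii) $r_{2k}(\tau)\le2r_k(\tau)$, and $r_k(t\tau)\le t\,r_k(\tau)$ for $t\ge1$;*

*(iii) if $\Theta$ is convex, then $r_k(k\tau)\le k\,r_1(\tau)$;*

*(iv) if $\Theta$ is quadratically convex, meaning that $\{(\theta_l^2)_l:\theta\in\Theta\}$ is convex, then $r_k=r_1$.*

Part (iii) recovers the usual bound of $J$ times the regression risk. By part (iv), cosines lose at most a logarithm on ellipsoids and hyperrectangles, where linear smoothers are already near optimal.

The lower bound is not peculiar to cosines, although a general statement needs a qualification. A basis function that is one-to-one reveals $Y$ itself, and an unrestricted learner could exploit this. We exclude that possibility by rounding the target, which preserves its regression function and keeps it bounded.

**Proposition 3.1.** *Let $\{\varphi_j\}$ be any orthonormal basis of $L^2[0,1]$ with $\varphi_0=1$ and $|\varphi_j|\le K$. Given the data, draw $Z_{ij}\in\{-2K,2K\}$ with mean $\varphi_j(Y_i)$, independently across $i$. The lower bounds for $\mathcal R_n^{\cos}$ in Theorems 3.2 and 4.1 also hold for all estimators $\sum_jw_j\hat h_j\varphi_j$ in which $w_j\ge0$ and $\hat h_j$ uses the sample only through $\{(X_i,Z_{ij})\}_{i\le n}$.*

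**Remark 3.1.** *The cutoff in Algorithm 1 can be chosen from the data. Clip the estimates for $J\le n$ to $[0,M]$. On an independent sample of size $n$, select among them by the average of the loss $Q(g)=\int g^2(y|X)dy-2g(Y|X)$. The resulting risk is at most three times the best risk plus $96M^2\log(en)/n$. This is a standard validation inequality (compare Lecué and Mitchell (2012)), and we verify it in A.2.*

## 4 High-Dimensional Classes

### 4.1 Sparse Slices

For $q\in[0,1]$ and $\Lambda\ge1$, with the convention $0^0=0$, let

$$\Theta_q=\Big\{\theta:\ \sum_l|\theta_l|^q\le\Lambda,\ \ \sum_l|\theta_l|\le\frac1{2B}\Big\}.$$

The second constraint ensures Assumption 3.2(iii). For this class we can remove the logarithmic gap.

**Theorem 4.1.** *Let Assumption 3.2(i) hold with $p\ge n$, and let $\Theta=\Theta_q$. Put $\tau=\log p/n$ and $\delta=1-q/2$. If $\tau\le\tau_0$, then*

$$\mathcal R_n^{\rm all}\asymp\tau^{\delta\gamma/(\gamma+\delta)},\qquad\mathcal R_n^{\cos}\asymp\tau^{\delta\gamma/(\gamma+2\delta)}.$$

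*Here $\tau_0>0$ and the implied constants depend only on $\gamma,R,B,q,\Lambda$.*

For example, take $\gamma=4$, which corresponds to two derivatives in the outcome. Let each slice involve a single feature, so that $q=0$ and $\Lambda=1$. Algorithm 1 achieves $(\log p/n)^{4/5}$, while no separately fitted cosine estimator improves on $(\log p/n)^{2/3}$. In particular, the factor $J^2$ in Theorem 3.1(ii) cannot in general be replaced by a smaller power of $J$.

### 4.2 Nonparametric Slices

Write $\approx$ for equality up to a factor $\log(2pn)$ and constants that depend only on $\gamma,R,B,\alpha$.

**Corollary 4.1.** *(i) Let $X$ be uniform on $[0,1]^d$, with features $\sqrt2\cos(\pi mx_i)$ for $i\le d$ and $m\le n$. Let $\Theta$ consist of vectors supported on a single covariate $i$ and satisfying $\sum_m m^{2\alpha}\theta_{im}^2\le c_\alpha$. Here $\alpha>1/2$, and $c_\alpha>0$ is a constant small enough for Assumption 3.2(iii). With $\delta=2\alpha/(2\alpha+1)$,*

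$$\mathcal R_n^{\rm all}\approx n^{-\frac{\delta\gamma}{\gamma+\delta}},\qquad\mathcal R_n^{\cos}\approx\min\Big\{(d/n)^{\frac{\delta\gamma}{\gamma+\delta}},\ n^{-\frac{\delta\gamma}{\gamma+2\delta}}\Big\}.$$

*(ii) Let Assumption 3.2(i) hold with $p=n$, and let $\Theta=\{\theta:\sum_l l^\alpha|\theta_l|\le1/(2B)\}$ with $\alpha>0$. With $\delta=(2\alpha+1)/(2\alpha+2)$ and $\delta'=2\alpha/(2\alpha+1)$,*

$$\mathcal R_n^{\rm all}\approx n^{-\frac{\delta\gamma}{\gamma+\delta}},\qquad\mathcal R_n^{\cos}\approx\min\Big\{n^{-\frac{\delta\gamma}{\gamma+1}},\ n^{-\frac{\delta'\gamma}{\gamma+\delta'}}\Big\}.$$

In part (i), one covariate matters at each outcome value. Algorithm 1 pays only a logarithm for not knowing which. Cosines divide the sample size by $d$, until the loss reaches its cap.

In part (ii), a trigonometric dictionary ordered by frequency, with $\alpha=1/d$, gives a periodic version of the neural network class of Barron (1993). Cosines then attain the better of Zhang's rate and the rate for the enclosing ellipsoid. Both are polynomially slower than the minimax rate.

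## 5 Conclusion

Reducing a conditional density to separate regressions can be done at the minimax rate, but the choice of targets matters. With cosine targets, each learner faces a mixture of the slices, and in the sparse model this costs half the smoothness. Localized targets avoid the cost. These are worst-case statements about integrated error, and they do not rank the two estimators at every density. Exact rates for correlated dictionaries, and for learners that share information across frequencies, remain open.

## A Proofs

Throughout, $P_n$ denotes the sample average.

### A.1 Proofs of Lemmas 3.1 and 3.2

For Lemma 3.1, the points $(k-U)/J-1$ are equally spaced over a period of $\cos\pi y$. Hence $\sum_k\cos(\pi my_k)=0$ for integers $0<m<2J$, and the product formula for cosines gives the first claim.

The matrix $(\phi_j(y_k)/\sqrt{2J})_{k,j}$ therefore has orthonormal columns, and $h_j=(2J)^{-1}\sum_k\phi_j(y_k)f_J(y_k|\cdot)$. Its transpose is a contraction, which gives (1). A node with a uniformly chosen index $k$ is uniform on $[0,1]$, so the left side of (2) equals $\|f_J-f\|_H^2$.

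For Lemma 3.2, taking all $\theta^i$ equal gives $r_1\le r_k$. For $a_i\ge0$,

$$\min\Big\{\frac1k\sum_ia_i,\ \tau\Big\}\le\frac1k\sum_i\min\{a_i,k\tau\},$$

which completes (i). For (ii), split the $2k$ vectors into two groups and use subadditivity of $\min\{\cdot,\tau\}$. The scaling bound is immediate. For (iii), the vector $\bar\theta_l=k^{-1}\sum_i|\theta_l^i|$ lies in $\Theta$, and $k^{-1}\sum_i(\theta^i_l)^2\le k\bar\theta_l^2$. Part (iv) follows from the definition. ■

### A.2 Proof of Theorem 3.1

**Step 1: A Selection Inequality**

Let $g_0$ be the member of a finite set $\mathcal G$ closest to $h$ in a Hilbert norm. Put $e_0=\|g_0-h\|^2$ and $e_g=\|g-h\|^2-e_0$. Suppose the loss differences $\xi_g$ satisfy

$$\xi_{g_0}=0,\qquad E\xi_g=e_g,\qquad|\xi_g|\le W,\qquad E\xi_g^2\le W\|g-g_0\|^2.$$

Note that $\|g-g_0\|^2\le2e_g+4e_0$. Set $t=z+\log|\mathcal G|$. By Bernstein's inequality, with probability at least $1-e^{-z}$, every $g$ satisfies

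$$e_g-P_n\xi_g\le\sqrt{2W(2e_g+4e_0)t/n}+Wt/n\le e_g/2+e_0+3Wt/n.$$

The empirical minimizer $\hat g$ has $P_n\xi_{\hat g}\le0$. Integrating over $z$ gives

$$E\|\hat g-h\|^2\le3e_0+6W\log(e|\mathcal G|)/n.\tag{3}$$

Now let a target $Z$ satisfy $|Z|\le2V$ and $E[Z^2|X]\le2MV$, with $V\ge1$. For least squares over functions bounded by $2M$, take $\xi_g=(g-g_0)(g+g_0-2Z)$ and $h=E[Z|X]$. The conditions hold with $W=48M^2V$.

For Remark 3.1, take $\xi_g=Q(g)-Q(g_0)$, $h=f$ and the norm $\|\cdot\|_H$. The conditions hold with $W=16M^2$, and clipping does not increase the error.

**Step 2: The Two Estimators**

Condition on $U$. For part (i), the target $m_J(Y,y_k)$ meets the conditions with $V=J$. The squared distance of its regression function from $\mathcal G$ is at most

$$2\eta^2+2\|f_J(y_k|\cdot)-f(y_k|\cdot)\|^2.$$

Apply (3), (1) and (2), and add the tail $RJ^{-\gamma}$.

For part (ii), fit $\phi_j(Y)$, for each $j<J$, by least squares over

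$$\mathcal G_j=\Big\{\frac1{2J}\sum_k\phi_j(y_k)g_k:\ g_1,\dots,g_{2J}\in\mathcal G\Big\}.$$

These functions are bounded by $2M$. Moreover $|\mathcal G_j|\le|\mathcal G|^{2J}$, and we may take $V=1$. Choose $g_k$ nearest to $f(y_k|\cdot)$. By (1) and (2), the approximation errors have expected sum at most $2\eta^2+2RJ^{-\gamma}$. Summing (3) over $j<J$ and adding the tail completes the proof. ■

### A.3 Proof of the Upper Bounds in Theorem 3.2

Fix $J$ and put $\Delta=\sup_{\theta\in\Theta}|\theta|_2^2\le1/4$. If $J\tau_n\ge\Delta$, the estimator $\hat f=1$ has risk at most $\Delta=r_1(J\tau_n)$, and both bounds for this $J$ follow. We may therefore assume $J\tau_n<\Delta$. Then $J\le n$ and $r_1(J\tau_n)\ge J\tau_n\ge1/n$.

**Step 1: Thresholding**

Let $|Z|\le2V$, $E[Z^2|X]\le3V$ and $E[Z|X]=\sum_l\theta_l\psi_l(X)$, where $1\le V\le J$. Soft threshold each $P_n[Z\psi_l]$ at $\lambda=11B\sqrt{V\tau_n}$ to obtain $\hat\theta_l$. Writing $\epsilon_l=P_n[Z\psi_l]-\theta_l$, we have

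$$|\hat\theta_l-\theta_l|\le\min\{|\theta_l|,2\lambda\}+(|\epsilon_l|-\lambda)_+.$$

Since $V\tau_n\le1$, Bernstein's inequality gives $P(|\epsilon_l|>\lambda)\le2(2pn)^{-4}$. Also $|\epsilon_l|\le4VB$. Therefore

$$E|\hat\theta-\theta|_2^2\le C\sum_l\min\{\theta_l^2,V\tau_n\}+Cn^{-2}.\tag{4}$$

**Step 2: Rotated Targets**

Let $\beta^J$ be the cosine series of $\beta$ truncated before $J$. Apply Step 1 to $Z=m_J(Y,y_k)-1$, with $V=J$ and $\theta=\beta^J(y_k)$, and add one back to the fit. Since $\beta(y_k)\in\Theta$,

$$\sum_l\min\{\beta_l^J(y_k)^2,J\tau_n\}\le2r_1(J\tau_n)+2|\beta^J(y_k)-\beta(y_k)|_2^2.$$

By (1), (2) and (4), the risk is at most $C\{J^{-\gamma}+r_1(J\tau_n)\}$.

**Step 3: Cosine Targets**

Set $\hat h_0=1$. Apply Step 1 with $V=1$ to $\phi_j(Y)$ for $1\le j<J$. By Lemma 3.1, for every $U$,

$$\begin{aligned}
\sum_l\sum_{1\le j<J}\min\{\langle\beta_l,\phi_j\rangle^2,\tau_n\}
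&\le\sum_l\min\Big\{\frac1{2J}\sum_k\beta_l^J(y_k)^2,\ J\tau_n\Big\}\\
&\le2r_{2J}(J\tau_n)+\frac1J\sum_k|\beta^J(y_k)-\beta(y_k)|_2^2.
\end{aligned}$$

Average over $U$ and use (2), (4) and Lemma 3.2. The risk is at most $C\{J^{-\gamma}+r_J(J\tau_n)\}$. Optimizing over $J$ proves both upper bounds. ■

### A.4 Proof of the Lower Bounds in Theorem 3.2 and of Proposition 3.1

Let $S_1,\dots,S_N$ be disjoint subsets of $\{1,\dots,p\}$, each of size $L$, and put $u=\log(2L)/n$. Write $\mathbf e_l$ for the coordinate vectors. Call $a\in\mathbf R_+^N$ *admissible* if $\sum_ta_t\mathbf e_{l_t}\in\Theta$ for every choice of $l_t\in S_t$.

**Lemma A.1.** *For every $J\ge1$, with $c$ depending only on $\gamma$ and $R$:*

*(a) If $a$ is admissible, then*

$$\mathcal R_n^{\rm all}\ge c\min\Big\{J^{-\gamma},\ \sum_t\min(a_t^2,Ju)\Big\}.$$

*(b) If $a^1,\dots,a^J$ are admissible and $s_t=J^{-1}\sum_k(a_t^k)^2$, then*

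$$\mathcal R_n^{\cos}\ge c\min\Big\{J^{-\gamma},\ \sum_t\min(s_t,Ju)\Big\}.$$

*Part (b) also holds for the estimators in Proposition 3.1.*

We prove the lemma in Steps 1–5 and then conclude.

**Step 1: Bumps**

Fix a nonzero $C^\infty$ function $\omega$ with compact support in $(0,1)$, $|\omega|\le1$ and $\int\omega=0$. Put $\omega_k(y)=\omega(Jy-k+1)$ for $k\le J$. These have disjoint supports and $\|\omega_k\|_2^2=\|\omega\|_2^2/J$.

Take an integer $m\ge\gamma/2$. Any linear combination $g$ of the $\omega_k$ vanishes near $0$ and $1$, so

$$\sum_j(\pi j)^{2m}\langle g,\phi_j\rangle^2=\|g^{(m)}\|_2^2\le C_\gamma J^{2m}\|g\|_2^2.$$

Use this when $J'>J$, and Parseval's identity otherwise. For all $J'\ge1$ we obtain

$$\sum_{j\ge J'}\langle g,\phi_j\rangle^2\le C_\gamma'(J/J')^\gamma\|g\|_2^2.$$

Suppose each $\beta_l$ is such a combination and $\beta(y)\in\Theta$ for all $y$. The resulting $f$ then belongs to $\mathcal F(\Theta)$ whenever

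$$\sum_l\|\beta_l\|_2^2\le c_0J^{-\gamma},\qquad c_0=R/C'_\gamma.\tag{5}$$

**Step 2: A Testing Bound**

Let $\theta$ be uniform on the $2L$ points $\pm\zeta\mathbf e_l$, $l\in S_t$. Suppose the law $P_\theta$ of one observation satisfies $\chi^2(P_\theta\|P_0)\le u/4$ for a common $P_0$. We claim that every $\hat\theta\in\mathbf R^{S_t}$ computed from $n$ observations satisfies

$$E\inf_{w\ge0}|w\hat\theta-\theta|_2^2\ge\zeta^2/10.\tag{6}$$

Assume $\zeta\ne0$, and let $\theta^*$ be a candidate with the largest inner product with $\hat\theta$. We have $1+\chi^2(P_\theta^n\|P_0^n)\le(2L)^{1/4}$. Two applications of Cauchy–Schwarz give

$$P(\theta^*=\theta)\le\frac1{2L}\sum_\theta\sqrt{(2L)^{1/4}P_0^n(\theta^*=\theta)}\le(2L)^{-3/8}<\frac45.$$

The candidates have equal norms. Hence, for every $w\ge0$, the vector $w\hat\theta$ is at least as close to $\theta^*$ as to $\theta$. When $\theta^*\ne\theta$, its distance from $\theta$ is therefore at least $|\theta^*-\theta|_2/2\ge|\zeta|/\sqrt2$. This proves (6).

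**Step 3: The Information in One Target**

Let $Z_j=\phi_j(Y)$. When $Y$ is uniform, let $\nu_j$ be the law of $Z_j$ and define $T_jg(z)=E[g(Y)|Z_j=z]$. Under a general $f$, the pair $(X,Z_j)$ has density $T_j[f(\cdot|x)](z)$ with respect to $P_X\otimes\nu_j$.

Put $\kappa=\|\omega\|_2^2/4$ and $\mathcal J=\{j:j\ge\kappa J\}$. We claim that, for every $k$ and with $A=1+2/\kappa$,

$$\sup_{j\in\mathcal J}\|T_j\omega_k\|_\infty\le\frac AJ,\qquad\sum_{j\in\mathcal J}\langle\omega_k,\phi_j\rangle^2\ge\frac{\|\omega\|_2^2}{2J}.\tag{7}$$

The function $\phi_j$ has $j$ monotone pieces, which are reflections of one another. Thus $T_j$ averages over $j$ preimages, one in each piece. The support of $\omega_k$ meets at most $j/J+2$ pieces, so $|T_j\omega_k|\le1/J+2/j$. This gives the first claim.

For the second, $\langle\omega_k,\phi_0\rangle=0$ and $\langle\omega_k,\phi_j\rangle^2\le2/J^2$. The frequencies outside $\mathcal J$ therefore contribute at most $2\kappa/J$, which is half of $\|\omega_k\|_2^2$.

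For the rounded targets of Proposition 3.1, each value has conditional probability in $[1/4,3/4]$. Hence $|T_j\omega_k|\le3/J$. So (7) holds with $\varphi_j$ in place of $\phi_j$, with $A=3$, and with $\mathcal J=\{j\ge1\}$. The next step uses only (7) and orthonormality.

**Step 4: Proof of (b)**

Shrinking entries preserves admissibility. At the cost of a constant factor in the claimed bound, we may assume

$$s_t\le\frac{Ju}{96A^2},\qquad\sum_ts_t\le c_0J^{-\gamma},$$

and prove a lower bound of order $\sum_ts_t$.

Draw independent uniform signs $\xi_{kt}$ and $\varepsilon_t$, and independent uniform indices $l_t\in S_t$. Set

$$g_t=\sum_k\xi_{kt}a_t^k\omega_k,\qquad f(y|x)=1+\sum_t\varepsilon_tg_t(y)\psi_{l_t}(x).$$

Admissibility, solidity and (5) show that $f\in\mathcal F(\Theta)$.

Fix $j\in\mathcal J$ and $t$, and put $\zeta_{jt}=\langle g_t,\phi_j\rangle$. The coordinates of $h_j$ on $S_t$ form the vector $\varepsilon_t\zeta_{jt}\mathbf e_{l_t}$.

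Condition on all prior variables except $(\varepsilon_t,l_t)$. Let $P_0$ be the law of $(X,Z_j)$ when the $t$-th term is deleted from $f$. Its density is at least $1/2$. Each of the $2L$ alternatives therefore has $\chi^2$ divergence from $P_0$ at most $2\|T_jg_t\|^2_{L^2(\nu_j)}$. Thus (6) applies to the coordinates of $\hat h_j$ on $S_t$ whenever the event

$$\Omega_{jt}=\{\|T_jg_t\|_{L^2(\nu_j)}^2\le u/8\}$$

occurs. This event depends only on $\xi$.

By (7), $E_\xi\|T_jg_t\|_{L^2(\nu_j)}^2\le A^2s_t/J\le u/96$. Markov's inequality gives $P(\Omega_{jt}^c)\le1/12$. Since $\zeta_{jt}$ is a Rademacher sum, $E\zeta_{jt}^4\le3(E\zeta_{jt}^2)^2$. By Cauchy–Schwarz,

$$E[\zeta_{jt}^2\mathbf 1_{\Omega_{jt}}]\ge\tfrac12E\zeta_{jt}^2.$$

Now use Parseval's identity in $y$, Bessel's inequality in $x$, and (6). The infimum over $w$ in (6) accounts for arbitrary data-dependent weights. The risk averaged over the prior is at least

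$$\frac1{20}\sum_t\sum_{j\in\mathcal J}E\zeta_{jt}^2=\frac1{20}\sum_{t,k}(a_t^k)^2\sum_{j\in\mathcal J}\langle\omega_k,\phi_j\rangle^2\ge\frac{\|\omega\|_2^2}{40}\sum_ts_t.$$

**Step 5: Proof of (a)**

Shrink $a$ so that $a_t^2\le Ju/8$ and $\sum_ta_t^2\le c_0J^{-\gamma}$. Draw independent uniform signs $\varepsilon_{kt}$ and indices $l_{kt}\in S_t$, and set

$$f(y|x)=1+\sum_{k,t}\varepsilon_{kt}a_t\omega_k(y)\psi_{l_{kt}}(x).$$

Again $f\in\mathcal F(\Theta)$. For the full observation $(X,Y)$, the $\chi^2$ divergence from the law with the $(k,t)$ term deleted is at most $2a_t^2/J\le u/4$.

The functions $\psi_l\omega_k/\|\omega_k\|_2$ are orthonormal. Apply (6) to the corresponding coordinates, with $\zeta=a_t\|\omega_k\|_2$, and sum over $(k,t)$. The average risk is at least $\|\omega\|_2^2\sum_ta_t^2/10$. This proves Lemma A.1.

**Step 6: Conclusion**

Take the sets $S_t$ to be singletons. Let $r(J)$ denote $r_1(J/n)$ in case (a) and $r_J(J/n)$ in case (b). Lemma A.1 bounds the corresponding risk below by $c\min\{J^{-\gamma},r(J)\}$ for every $J$.

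Since $0<r_1(1/n)\le r(J)\le1/4$, there is a smallest $J_*$ with $r(J_*)\ge J_*^{-\gamma}$, and $J_*\ge2$. The risk is at least $cJ_*^{-\gamma}$. Evaluating the infimum at $J_*-1$ gives

$$\inf_J\{J^{-\gamma}+r(J)\}\le2(J_*-1)^{-\gamma}\le2^{1+\gamma}J_*^{-\gamma}.$$

This proves the lower bounds in Theorem 3.2. All lower bounds here and in A.5 come from Lemma A.1, so Proposition 3.1 follows as well. ■

### A.5 Proof of Theorem 4.1

The inequality $\min\{\theta_l^2,z\}\le|\theta_l|^qz^\delta$ gives $r_1(z)\le\Lambda z^\delta$. By Lemma 3.2, $r_J(Jz)\le\Lambda(J^2z)^\delta$. Since $\tau_n\le3\tau$, both upper bounds follow from Theorem 3.2.

For the lower bounds, given $0<b\le1/(2B)$, put

$$s(b)=\max\{1,\lfloor b^{-q}/(2B)\rfloor\}.$$

Any vector with $s(b)$ entries of magnitude $b$, and all other entries zero, lies in $\Theta_q$. Moreover $b^{-q}/(4B)\le s(b)\le1/b$.

Take $L=\lfloor\sqrt p\rfloor$, so that $u\ge\tau/2$. Both constructions below use $N\le\tau^{-1/2}\le\sqrt p$ blocks, so the blocks fit in $\{1,\dots,p\}$. In both, $b\le1/(2B)$ when $\tau_0$ is small.

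For $\mathcal R_n^{\rm all}$, take $J=\lceil\tau^{-\delta/(\gamma+\delta)}\rceil$, $b=\sqrt{J\tau}$, $N=s(b)$ and $a_t=b$. Then

$$\sum_t\min(a_t^2,Ju)\ge s(b)b^2/2\gtrsim(J\tau)^\delta\asymp J^{-\gamma}.$$

For $\mathcal R_n^{\cos}$, take $J=\lceil\tau^{-\delta/(\gamma+2\delta)}\rceil$, $b=J\sqrt\tau$ and $N=Js(b)$. Let each $a^k$ equal $b$ on its own $s(b)$ blocks and vanish elsewhere. Then $s_t=b^2/J=J\tau$, and

$$\sum_t\min(s_t,Ju)\ge s(b)b^2/2\gtrsim(J^2\tau)^\delta\asymp J^{-\gamma}.$$

Lemma A.1 gives both results. ■

### A.6 Proof of Corollary 4.1

By Theorem 3.2 and Lemma 3.2(ii), it suffices to evaluate $r_1(J/n)$ and $r_J(J/n)$ and then optimize over $J$. Cutoffs $J>n$ can be ignored, since both quantities are then bounded away from zero.

**Step 1: Part (i)**

Here $r_1$ is the ideal risk of a single ellipsoid. Splitting the coordinates at $m\asymp z^{-1/(2\alpha+1)}$ gives $r_1(z)\lesssim z^\delta$ for all $z>0$. A vector that is constant on the first $m$ coordinates gives the reverse bound for $1/n\le z\le1$.

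Put $d'=\min(d,J)$. Suppose $n_i$ of the $J$ vectors use covariate $i$. Their root-mean-square lies in the same ellipsoid, so their total contribution to the sum defining $r_J(J/n)$ is at most

$$\sum_{i:n_i>0}\frac{n_i}J\,r_1\Big(\frac{J^2}{nn_i}\Big)\lesssim\frac{(J^2/n)^\delta}{J}\sum_in_i^{1-\delta}\le\Big(\frac{Jd'}n\Big)^\delta.$$

The last step uses concavity. Conversely, assigning $\lfloor J/d'\rfloor$ identical vectors to each of $d'$ covariates gives $r_J(J/n)\ge r_1(Jd'/n)/2$. Hence

$$r_J(J/n)\asymp\min\{1,\ (Jd/n)^\delta,\ (J^2/n)^\delta\}.$$

Optimizing over $J$ proves part (i).

**Step 2: Part (ii)**

For every $m\ge1$, we have $r_1(z)\le mz+\sqrt z\,m^{-\alpha}$. Take $m\asymp z^{-1/(2\alpha+2)}$, and for the reverse bound take $m$ entries equal to $m^{-\alpha-1}/(2B)$. This gives $r_1(z)\asymp z^\delta$ for $1/n\le z\le1$.

The set $\Theta$ is convex and lies in the ellipsoid $\sum_ll^{2\alpha}\theta_l^2\le1$. Parts (iii) and (iv) of Lemma 3.2, the latter applied to this ellipsoid, give

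$$r_J(J/n)\lesssim\min\{Jn^{-\delta},\ (J/n)^{\delta'}\}.$$

We match this bound in two cases.

If $J^{2\alpha+2}\le n$, put $s=\lfloor n^{1/(2\alpha+2)}/J\rfloor$ and $m=sJ$. Give the $J$ vectors disjoint supports of size $s$ in $\{1,\dots,m\}$, with entries $1/(2Bsm^\alpha)$. Each of these $m$ coordinates has mean square at least $J/(4B^2n)$. Thus $r_J(J/n)\gtrsim mJ/n\asymp Jn^{-\delta}$.

If $J^{2\alpha+2}>n$, put $m=\lfloor(n/J)^{1/(2\alpha+1)}\rfloor\le J$. Give each vector a single entry $1/(2Bm^\alpha)$, using each coordinate $l\le m$ at least $J/(2m)$ times. Each of these coordinates has mean square at least $J/(8B^2n)$. Thus $r_J(J/n)\gtrsim mJ/n\asymp(J/n)^{\delta'}$.

Optimizing over $J$ proves part (ii). ■
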